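\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A short proof of the guarantees for dissipative linear models \\ of nonlinear systems with a known gain bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit a theorem of Sivaranjani, Agarwal and Gupta on perturbing a linear model of an unknown nonlinear system. It asserts that, if a certain optimization problem is feasible, then the perturbed model is strictly dissipative, the nonlinear system is locally dissipative, and the output error is bounded. We derive all three conclusions from one elementary identity, with the optimization problem unchanged. We use the standard integral definition of dissipativity for systems starting at rest, and inputs of bounded energy. We take the Lipschitz constant in the problem to be the input-output constant that the original procedure estimates, and assume that it is valid for these inputs. The theorem cannot be proved verbatim: we give counterexamples for the pointwise definition of dissipativity printed with it, and for a constant that bounds only the slope of the output map.
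\end{abstract}

\begin{keywords}
Dissipativity, identification, nonlinear systems, loop shifting.
\end{keywords}

\section{Introduction}
A model identified for control is useful to the extent that conclusions drawn from it hold for the true system \cite{gevers}. Dissipativity \cite{willems}, \cite{hill} is a natural property to ask of both, since it yields stability of feedback interconnections. A fitted model need not be dissipative, and a remedy from circuit modeling is to perturb its matrices until it is \cite{grivet}. Sivaranjani, Agarwal and Gupta \cite{sag} apply this remedy to linear models of nonlinear systems. Their main result \cite[Theorem~2]{sag} draws three conclusions from the feasibility of an optimization problem: strict dissipativity of the model, local dissipativity of the system, and a bound on the output error.

In this paper, we give a short, self-contained proof of these conclusions. The argument in \cite{sag} expands the supply rate of the system around the output of the model. It must then equate the states of the system and the model, bound the output mismatch, and charge three error terms to two dissipativity indices. We expand around the feedthrough term $Du$ instead. Dissipativity of the system then follows in one line from a diagonal block of the matrix inequality, with no comparison between system and model. The same expansion bounds the state of the model, which gives the error estimate.

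Two points in the original statement have to be settled first. Dissipativity is defined in \cite{sag} by a pointwise inequality without a storage term. The theorem is false with this definition, so we use the standard integral one. Further, the symbol $L_g$ denotes both a Lipschitz constant of the output map \cite[(2)]{sag} and an input-output Lipschitz constant of the system \cite[(8)]{sag}. The identification procedure computes the latter. We adopt this meaning, and assume that the constant is valid on the bounded set of inputs considered. With the former meaning alone, feasibility does not imply dissipativity of the system. Our result is therefore the theorem of \cite{sag} in this corrected reading, with the original constraints and arbitrary dissipativity matrices. All comments and equation numbers refer to the arXiv text \cite{sag}; we make no claim about the journal version \cite{sagj}.

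We remark that dissipativity has also been inferred from a linearization \cite{xia1}, from an approximation with small input-output error \cite{xia2}, and from a Koopman model \cite{xu}. Like \cite{sag}, these works absorb a modeling error into an excess of dissipativity. Our tools are classical. Subtracting a feedthrough term is a loop shift of the kind used in \cite{zames}, and integrating a matrix inequality along trajectories is standard \cite{willems}. The estimate of the cross term containing $S+QD$ is taken from \cite[(18)]{sag}. Our contribution is the observation that, after the shift, the modeling error is not needed to prove dissipativity.

Section \ref{sec:form} fixes the setting, and Section \ref{sec:sol} contains the theorem and its proof. The counterexamples are in Section~\ref{sec:case}.

\vspace{0.5em}
\textit{Notation:} We write $|v|$ for the Euclidean norm of a vector, and $M'$ and $\|M\|$ for the transpose and induced norm of a matrix. Inequalities between symmetric matrices refer to definiteness. For a signal on $[0,T]$, we write $\int$ for $\int_0^T dt$ and set $\|v\|_2^2=\int|v|^2$.

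\section{Problem Formulation}\label{sec:form}
The system to be modeled is
\begin{equation}
S_{nl}:\quad \dot x=f(x,u),\quad y=g(x,u).
\end{equation}
An input is a square integrable signal on a finite interval $[0,T]$, where $T$ may depend on the input. All systems start from the zero state. We fix a set $\mathcal U$ of inputs with $\|u\|_2\le\epsilon$ for all $u\in\mathcal U$. It may consist, for instance, of all such inputs that keep $(x,u)$ in a given neighborhood of the origin.

\begin{assumption}\label{as:eq}
The maps $f$ and $g$ are Lipschitz and vanish at $(0,0)$.
\end{assumption}

\begin{assumption}\label{as:gain}
The constant $L_g\ge0$ satisfies
\begin{equation}\label{eq:gain}
\|y\|_2\le L_g\|u\|_2,\quad \forall u\in\mathcal U.
\end{equation}
\end{assumption}

In \cite[(8)]{sag}, $L_g$ is the largest ratio of an output difference to the corresponding input difference. We measure these differences in $\|\cdot\|_2$, and \eqref{eq:gain} is the case in which one input is zero. A maximum over finitely many experiments only estimates this constant; see \cite{montenbruck}, \cite{sharf} on inferring gain bounds from data.

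Given matrices $Q=Q'$, $S$ and $R=R'$, the supply rate is
\begin{equation*}
s(u,y)=y'Qy+2y'Su+u'Ru.
\end{equation*}

\begin{definition}\label{def:diss}
A system is \textit{dissipative} on $\mathcal U$ if $\int s(u,y)\ge0$ for all $u\in\mathcal U$. It is \textit{strictly dissipative} (SD) on $\mathcal U$, with indices $\rho,\nu>0$, if
\begin{equation}\label{eq:sd}
\int s(u,y)\ge\rho\|x\|_2^2+\nu\|u\|_2^2,\quad\forall u\in\mathcal U.
\end{equation}
\end{definition}

\begin{remark}
This is dissipativity in the sense of \cite{hill}, made local by restricting the inputs. Definition~1 of \cite{sag} imposes the same inequalities at each instant, without integration. The problem statement in \cite{sag} also supposes that $S_{nl}$ is dissipative. We do not use that supposition, since it is one of the conclusions to be proved.
\end{remark}

\textbf{Problem:} Show that the perturbed model of \cite{sag}, recalled next, is SD and has bounded output error, and that its existence certifies dissipativity of $S_{nl}$ on $\mathcal U$.

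\section{Identification of Dissipative Models}\label{sec:sol}
\subsubsection*{Baseline linear model} The first stage of the procedure in \cite{sag} supplies a model
\begin{equation*}
S_b:\quad \dot{\bar x}=A\bar x+Bu,\quad \bar y=\bar C\bar x+Du
\end{equation*}
with $\|\bar y-\hat y\|_2^2<\bar\delta_y$ for all $u\in\mathcal U$, where $\hat y$ is the measured response of $S_{nl}$ to $u$.

\subsubsection*{Perturbed linear model} The second stage replaces $\bar C$ by $C=\bar C+\Delta C$, which gives
\begin{equation*}
S_l:\quad \dot{\tilde x}=A\tilde x+Bu,\quad \tilde y=C\tilde x+Du.
\end{equation*}
Let $\hat S=C'(S+QD)$ and $\hat R=R+D'S+S'D+D'QD$. Problem $\mathcal P_1$ of \cite{sag} is to minimize $\alpha=\|\Delta C\|^2$ over $\Delta C$, $P=P'>0$ and $\rho,\nu>0$, subject to
\begin{subequations}
\begin{gather}
\begin{bmatrix}
A'P+PA-C'QC+\rho I & PB-\hat S\\
B'P-\hat S' & -\hat R+\nu I
\end{bmatrix}<0,\label{eq:lmi}\\
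\rho\ge\|Q\|^2\|C\|^2+2(\|Q\|^2+1)(L_g+\|C\|)^2,\label{eq:rho}\\
\nu\ge\|S+QD\|^2+2(\|Q\|^2+1)(L_g+\|D\|)^2.\label{eq:nu}
\end{gather}
\end{subequations}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:eq} and \ref{as:gain}, and in the sense of Definition \ref{def:diss}, every feasible point of $\mathcal P_1$ has the following properties.
\begin{enumerate}
\item[(i)] $S_l$ is SD on the set of all inputs, with indices $\rho$ and $\nu$.
\item[(ii)] $S_{nl}$ is dissipative on $\mathcal U$.
\item[(iii)] $\|\tilde y-\hat y\|_2^2<(1+\beta)\bar\delta_y$ for all $u\in\mathcal U$, where $\beta\ge0$ is given by
\begin{equation*}
\sqrt{1+\beta}=1+\epsilon\sqrt{3\alpha\|\hat R\|/(\rho\bar\delta_y)}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
For all vectors $u$ and $z$,
\begin{equation}\label{eq:id}
s(u,Du+z)=u'\hat Ru+z'Qz+2z'(S+QD)u.
\end{equation}
Put $\kappa=1+\|Q\|$ and $\sigma=\|S+QD\|$. Since $2\sigma|z||u|\le|z|^2+\sigma^2|u|^2$, we obtain
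\begin{equation}\label{eq:key}
|s(u,Du+z)-u'\hat Ru|\le\kappa|z|^2+\sigma^2|u|^2.
\end{equation}
As $2(q^2+1)\ge\frac32(1+q)$ for all real $q$, the constraints \eqref{eq:rho} and \eqref{eq:nu} give
\begin{equation}\label{eq:ind}
\kappa\|C\|^2\le\tfrac23\rho,\qquad \sigma^2+\kappa(L_g+\|D\|)^2\le\nu.
\end{equation}
\begin{enumerate}
\item[(i)] Evaluate the quadratic form \eqref{eq:lmi} at $(\tilde x,u)$. By \eqref{eq:id} with $z=C\tilde x$, the result is
\begin{equation*}
\tfrac{d}{dt}(\tilde x'P\tilde x)+\rho|\tilde x|^2+\nu|u|^2\le s(u,\tilde y).
\end{equation*}
Integrating, with $\tilde x(0)=0$ and $P>0$, gives \eqref{eq:sd}.

\item[(ii)] The lower right block of \eqref{eq:lmi} gives $\hat R>\nu I$. Take $z=y-Du$ in \eqref{eq:key}. By \eqref{eq:gain} and \eqref{eq:ind},
\begin{equation*}
\int s(u,y)\ge\big(\nu-\sigma^2-\kappa(L_g+\|D\|)^2\big)\|u\|_2^2\ge0.
\end{equation*}

\item[(iii)] By (i), and \eqref{eq:key} with $z=C\tilde x$,
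\begin{multline*}
\rho\|\tilde x\|_2^2+\nu\|u\|_2^2\\
\le\kappa\|C\|^2\|\tilde x\|_2^2+(\sigma^2+\|\hat R\|)\|u\|_2^2.
\end{multline*}
Hence $\|\tilde x\|_2^2\le3\|\hat R\|\epsilon^2/\rho$ by \eqref{eq:ind}. The two linear models have the same state, so
\begin{align*}
\|\tilde y-\hat y\|_2&\le\|\bar y-\hat y\|_2+\|\Delta C\tilde x\|_2\\
&<\sqrt{\bar\delta_y}+\epsilon\sqrt{3\alpha\|\hat R\|/\rho}.
\end{align*}
Squaring gives the claim.
\end{enumerate}
\end{proof}

\begin{remark}
The proof yields some further information.
\begin{enumerate}
\item[(i)] Assumption \ref{as:gain} is used only in part (ii). If $S_{nl}$ is known in advance to be dissipative on $\mathcal U$ for the supply rate $s$, then all three conclusions hold for any $L_g\ge0$.

\item[(ii)] Part (ii) has a state space form. If $L_g>0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|y-Du|^2\le(L_g+\|D\|)\big(|y|^2/L_g+\|D\||u|^2\big).
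\end{equation*}
With $\lambda=\kappa(1+\|D\|/L_g)$, it follows from \eqref{eq:key}, \eqref{eq:ind} and $\hat R>\nu I$ that, for all vectors $u$ and $y$,
\begin{equation*}
s(u,y)\ge\lambda\big(L_g^2|u|^2-|y|^2\big).
\end{equation*}
Thus, if a storage function $W$ satisfies $\dot W\le L_g^2|u|^2-|y|^2$ on a neighborhood of $(x,u)=(0,0)$, then $\lambda W$ is a storage function for $s$ on that neighborhood. If $|y|\le L_g|u|$ holds at each instant, then so does $s(u,y)\ge0$.

\item[(iii)] The proof in \cite{sag} also proposes a radius of dissipativity and a value of $\beta$. Neither is part of the theorem's statement, and we do not claim them. Here the region is all of $\mathcal U$, whatever the size of $\Delta C$. Our $\beta$ retains a cross term that \cite{sag} omits by applying the triangle inequality to squared norms.

\item[(iv)] Taking $z=-Du$ in \eqref{eq:key}, and using \eqref{eq:ind} and $\hat R>\nu I$, gives $R>0$. Hence $\mathcal P_1$ is never feasible for passivity, where $R=0$. This limitation belongs to the constraints, under either meaning of $L_g$.
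\end{enumerate}
\end{remark}

For completeness, we also treat the other meaning of $L_g$. The argument in \cite{sag} combines the Lipschitz bound on $g$ with the substitution $\tilde x=x$. If that substitution is made a hypothesis, even in a weaker form, then \eqref{eq:id} again gives a short proof, except when $0<\|Q\|<1$.

\begin{proposition}\label{prop:map}
Theorem \ref{thm:main} remains true if Assumption~\ref{as:gain} is replaced by the following three conditions: $L_g$ is a Lipschitz constant of $g$; $\|x\|_2\le\|\tilde x\|_2$ for all $u\in\mathcal U$; and either $Q=0$ or $\|Q\|\ge1$.
\end{proposition}

\begin{proof}
Only (ii) needs proof. Let $\tilde z=C\tilde x$ and $z=y-Du$. Since $\|y\|_2\le L_g(\|\tilde x\|_2+\|u\|_2)$, both norms $\|\tilde z\pm z\|_2$ are at most
\begin{equation*}
E=(L_g+\|C\|)\|\tilde x\|_2+(L_g+\|D\|)\|u\|_2.
\end{equation*}
By \eqref{eq:id},
\begin{equation*}
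s(u,\tilde y)-s(u,y)=(\tilde z-z)'\big[Q(\tilde z+z)+2(S+QD)u\big],
\end{equation*}
and the integral of this is at most $\kappa E^2+\sigma^2\|u\|_2^2$. The condition on $Q$ gives $\kappa\le\|Q\|^2+1$. By $(a+b)^2\le2a^2+2b^2$, \eqref{eq:rho} and \eqref{eq:nu}, the integral is therefore at most $\rho\|\tilde x\|_2^2+\nu\|u\|_2^2$. Part (i) now gives $\int s(u,y)\ge0$.
\end{proof}

\section{Case Studies}\label{sec:case}
Three scalar examples explain the hypotheses above. In each, $L_g=1$ is the Lipschitz constant of $g$.

\subsubsection*{Example 1 - The pointwise definition}
Let $(Q,S,R)=(-1,0,25)$, and let $S_{nl}$, $S_b$ and $S_l$ all be
\begin{equation}\label{eq:ex}
\dot x=-x+u,\quad y=x.
\end{equation}
Since $\frac{d}{dt}x^2\le u^2-y^2$, Assumption \ref{as:gain} holds with $L_g=1$. The choice $(P,\rho,\nu)=(18,17,4)$ gives equality in \eqref{eq:rho} and \eqref{eq:nu}, and \eqref{eq:lmi} becomes the true inequality
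\begin{equation*}
\begin{bmatrix}-18&18\\18&-21\end{bmatrix}<0.
\end{equation*}
Thus Theorem \ref{thm:main} applies. However, $s=-x^2<0$ whenever $u=0$ and $x\neq0$, so (i) and (ii) both fail for the pointwise definition in \cite{sag}.

Assuming that $S_{nl}$ is pointwise dissipative does not rescue (i). Change the output of $S_{nl}$ alone to $y=u$, so that its supply rate is $24u^2$, and take $\bar\delta_y>4\epsilon^2$. Then $L_g$, $\mathcal P_1$ and $S_l$ are unchanged.

\subsubsection*{Example 2 - The Lipschitz constant of the output map}
Keep the same supply rate, and let $S_{nl}$ be
\begin{equation*}
\dot x=-x+10u,\quad y=x.
\end{equation*}
The baseline model $(A,B,\bar C,D)=(-1,1,10,0)$ reproduces its output exactly. With $\Delta C=-9$, the model $S_l$ is \eqref{eq:ex}, so $\mathcal P_1$ is feasible with $L_g=1$. For a constant input $a\ne0$ on $[0,3]$, we have $y=10a(1-e^{-t})$ and
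\begin{equation*}
\int s(u,y)\le a^2\int_0^3(200e^{-t}-75)\,dt<-25a^2.
\end{equation*}
As $a$ can be arbitrarily small, $S_{nl}$ is not dissipative in any neighborhood of the origin. Hence a Lipschitz bound on $g$ cannot by itself replace Assumption \ref{as:gain}.

\subsubsection*{Example 3 - Equal states}
Let $(Q,S,R)=(-\frac12,-\frac{29}{2},225)$, and let $S_{nl}$ be $\dot x=-x+7u$, $y=x$. Take $(A,B,C,D)=(-1,7,0,-5)$ and $\Delta C=0$. Then $\tilde x=x$, $S+QD=-12$ and $\hat R=\frac{715}{2}$. The choice $(P,\rho,\nu)=(\frac52,\frac52,234)$ gives equality in \eqref{eq:rho} and \eqref{eq:nu}, and \eqref{eq:lmi} becomes the true inequality
\begin{equation*}
\frac12\begin{bmatrix}-5&35\\35&-247\end{bmatrix}<0.
\end{equation*}
For a constant input $a\neq0$, we have $y\to7a$ and $s(u,y)\to-\frac52a^2$. So $\int s(u,y)<0$ for some $T$ independent of $a$, and $a$ can again be arbitrarily small. Hence the condition on $Q$ cannot be dropped from Proposition \ref{prop:map}. Theorem \ref{thm:main} needs no such condition.

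\section{Conclusion}
With dissipativity in the integral sense, a valid input-output gain bound $L_g$, and inputs of bounded energy, the three guarantees of \cite{sag} follow from expanding the supply rate around the feedthrough term. The proof also shows that the certificate for the nonlinear system rests on the gain bound and not on the quality of the fit. A certificate that covers passive systems would require different constraints, for example ones involving a bound on the gain of the modeling error, as in \cite{xia2}.

\end{document}
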